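\documentclass{article}
\usepackage{amsmath,amssymb}

\def\bx{{\mathbf x}}
\def\hbx{\hat{{\mathbf x}}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\be{{\mathbf e}}
\def\bh{{\mathbf h}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bq{{\mathbf q}}
\def\bg{{\mathbf g}}
\def\bp{{\mathbf p}}
\def\bff{{\mathbf f}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}

\title{Iterative spectral reweighting: sparse recovery beyond\\ the $\ell_1$ threshold for matrices of bounded norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Iterative thresholding is commonly analyzed for matrices with $\|A\|_2\le1$ whose column submatrices are well conditioned. We ask how well conditioned they must be for sparse recovery to be tractable. Fix $t\ge2$, and suppose that $\|A\|_2\le 1$ and that any $\lceil tk\rceil$ columns have smallest singular value at least $\sigma$. Basis pursuit recovers all $k$-sparse vectors when $\sigma>\sqrt t-\sqrt{t-1}$, and this bound is sharp. We define a smaller number $\sigma_*(t)$ by a variational problem over scalar random variables, and show that $0.138/(t+1)\le\sigma_*(t)^2\le0.15/(t-3/4)$. For every fixed $\sigma>\sigma_*(t)$ we give a deterministic polynomial-time algorithm, {\em iterative spectral reweighting}, that stably recovers all $k$-sparse vectors. For small $\sigma$ it tolerates at least $5/3-o(1)$ times the sparsity that basis pursuit can guarantee. Conversely, if a hidden non-Gaussian direction is hard to find from linearly many samples, then no polynomial-time algorithm has such a guarantee for any $\sigma<\sigma_*(t)$. Under this average-case hypothesis, $\sigma_*(t)$ is the exact computational threshold.
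\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the recovery of a vector $\bx\in\rR^N$ with at most $k$ non-zero entries from measurements $\by=A\bx+\be\in\rR^M$, where $\be$ is noise. For noiseless data the standard method is basis pursuit, which minimizes $\|\bz\|_1$ subject to $A\bz=\by$. Many non-convex methods have been proposed to improve on it. They include reweighted $\ell_1$ minimization \cite{cwb} and the iterative log-thresholding (ILT) of Malioutov and Aravkin \cite{ilt},
\begin{equation}
\label{eqn:ilt}
\bx^{n+1}=\mathcal L\left(\bx^n+A^T(\by-A\bx^n)\right),
\end{equation}
where $\mathcal L$ is a scalar shrinkage applied to each entry.

The analysis in \cite{ilt} rests on two assumptions: the spectral norm of $A$ is below one, and the singular values of a column submatrix are bounded from below. It concerns local minima, and the advantage over $\ell_1$ in recovery is shown by experiment. This leaves a basic question. {\em Under assumptions of these two kinds, can an efficient method be guaranteed to recover more than basis pursuit, and how much more?}

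Let $\sigma_s(A)$ be the minimum of $\|A\bu\|_2$ over $s$-sparse unit vectors. We fix $t\ge2$ and $0<\sigma\le1$, and consider the matrices with
\begin{equation}
\label{eqn:class}
\|A\|_2\le1,\qquad \sigma_s(A)\ge\sigma,\qquad s=\lceil tk\rceil .
\end{equation}
These conditions force $M\ge\sigma^2N$, so the number of measurements is proportional to the dimension. Exhaustive search recovers $\bx$ for every $\sigma>0$. The sharp condition for basis pursuit, due to Cai and Zhang \cite{cz}, is
\begin{equation}
\label{eqn:bp}
\sigma>\sqrt t-\sqrt{t-1}.
\end{equation}

In this paper we introduce a smaller threshold $\sigma_*(t)$, and a polynomial-time algorithm that succeeds on the whole class (\ref{eqn:class}) for each fixed $\sigma>\sigma_*(t)$ (Proposition \ref{prop:main}). This result is unconditional. We then show that every polynomial-time algorithm fails for $\sigma<\sigma_*(t)$, assuming that a planted vector problem is hard on average (Proposition \ref{prop:hard}). The gap between the two thresholds is substantial (Proposition \ref{prop:bounds}). For $s=2k$, basis pursuit needs $\sigma>0.414$, whereas $\sigma\ge0.347$ is enough for the new method. For small $\sigma$, basis pursuit reaches $k\approx4\sigma^2s$, the new method reaches $k\approx6.66\,\sigma^2s$, and the hypothesis rules out $k\approx7.25\,\sigma^2s$. The running time contains a very large factor that depends on $t$ and $\sigma$, and we do not offer the algorithm as a practical solver.

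Earlier guarantees for non-convex methods are of a different type. Reweighting improves error bounds within the range where basis pursuit already succeeds \cite{needell}, and it improves thresholds for certain random signals and Gaussian matrices \cite{kxah}. The weaker conditions known for $\ell_p$ penalties \cite{fl} apply to global minimizers. Liu and Barber \cite{lb} identify the best operators within a class of thresholding methods. We know of no published polynomial-time method that goes below (\ref{eqn:bp}) on the class (\ref{eqn:class}). Known hardness results treat related problems: matching the best $k$-sparse residual \cite{lmw}, certifying restricted isometry \cite{weed}, and approximating the distortion of a subspace \cite{bhat}.

Our result has the shape of Raghavendra's theorem for constraint satisfaction \cite{rag}, where a semidefinite program with Gaussian rounding is optimal under a hardness conjecture. We also borrow the alternative between enumerating a few eigenvectors and rounding a weakly correlated solution \cite{abs,brs}, and the energy increment argument behind regularity and multicalibration \cite{fk,hkrr}.

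\section{Sparse recovery as a null space problem}
\label{sec:null}

We first restate (\ref{eqn:class}) in terms of the null space. Unmarked norms are Euclidean or $L^2$ norms. For a square-integrable function $f$ on a measure space with measure $\mu$, let $T_m(f)$ be the energy that remains after its largest values, of total measure $m$, are discarded:
\begin{equation}
\label{eqn:tail}
T_m(f)=\inf_{\substack{0\le\xi\le1\\ \int\xi\le m}}\int(1-\xi)f^2
=\sup_{\lambda\ge0}\left(\int\min(f^2,\lambda)-m\lambda\right).
\end{equation}
The two expressions agree by taking $\lambda$ to be a quantile of $f^2$. For a vector with counting measure, $T_s$ is the squared distance to the $s$-sparse vectors. For any set $\Lambda$ and any $0<m\le m'$,
\begin{align}
T_{m+\mu(\Lambda)}(f)^{1/2}&\le T_m(f')^{1/2}+\|(f-f')1_{\Lambda^c}\|, \label{eqn:T1}\\
T_m(f)&\le T_{m'}(f)+(1-m/m')\|f\|^2. \label{eqn:T2}
\end{align}
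For (\ref{eqn:T1}), which also holds for $m=0$, take a $\xi$ for $f'$, set it to one on $\Lambda$, and use the triangle inequality. For (\ref{eqn:T2}), multiply $\xi$ by $m/m'$.

Let $P_V$ be the orthogonal projection onto a subspace $V$. The matrix $A=I-P_V$ has $\sigma_s(A)\ge\sigma$ if and only if
\begin{equation}
\label{eqn:spread}
T_s(\bh)\ge\sigma^2\|\bh\|^2\quad\text{for all }\bh\in V.
\end{equation}
Indeed, both statements say that $\langle\bu,\bh\rangle^2\le1-\sigma^2$ for all unit vectors $\bh\in V$ and all $s$-sparse unit vectors $\bu$. Such subspaces are called {\em spread} in \cite{glr}.

Condition (\ref{eqn:bp}) follows, after rescaling $A$, from the restricted isometry condition $\delta_{tk}<\sqrt{(t-1)/t}$ of \cite{cz}. The example showing sharpness is also from \cite{cz}. Let $s=tk$, let $V$ be spanned by a vector $\bh$ with $k$ entries equal to $1$ and $n>s-k$ entries equal to $-k/n$, and let $A=I-P_V$. With $\theta=(s-k)/n$,
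\[
\sigma_s(A)^2=\frac{\theta(1-\theta)}{t-1+\theta},
\]
and the maximum over $\theta$ is $(\sqrt t-\sqrt{t-1})^2$. If $\bx$ is the indicator of the first $k$ entries, then $\bx-\bh$ has the same measurements and the same $\ell_1$-norm as $\bx$.

The example also stops (\ref{eqn:ilt}) when it is started at zero, whatever the scalar shrinkage. Here $A^T\by$ is a constant vector and $A$ fixes constant vectors, so all iterates are constant. Yet the instance is easy, since $V$ is a line and can be searched. An instance that resists such a search must have many null directions. Random combinations of these directions have Gaussian entries, and they too must satisfy (\ref{eqn:spread}). Our algorithm exploits this additional constraint.

\section{Spectral reweighting}
\label{sec:isr}

A {\em model} consists of random variables $J$ and $X$ with finitely many values, together with a function $w=w(J)\ge0$ such that
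\[
\Var(X\,|\,J)\le w^2,\qquad \rE w^2>0 .
\]
One should think of $X$ as a random entry of $\bx$, and of its {\em type} $J$ as what an algorithm knows about that entry. Put $\rho=\rP(X\ne0)$ and $Z=\rE[X|J]$, and let $G$ be an independent standard normal variable. We define
\begin{equation}
\label{eqn:star}
\sigma_*(t)^2=\sup_{\text{models}}\ \min_{a^2+b^2=1}\
\frac{T_{t\rho}\big(a(X-Z)+b\,wG\big)}{\rE w^2}.
\end{equation}
The variable $X-Z$ represents the current error, and $wG$ represents the other null vectors among which the error is hidden.

We describe the algorithm for $A=I-P_V$ and $\by\in V^\perp$. The general case is reduced to this one in Section \ref{sec:conv}. There are two constants $0<c\ll\delta\ll1$, depending only on $t$ and $\sigma$, with $1/\delta$ an integer. We set
\[
L=\delta^{-2},\qquad d=\delta^{-4},\qquad \eta=\delta^6,\qquad \ell=\delta^{-12}.
\]
To {\em refine} a partition of coordinates by a vector means to split each cell according to the entries of that vector, rounded down to multiples of $\eta$. All entries of modulus above $L$ are treated as a single separate value.

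\medskip\noindent{\bf Direction search.} The input is a point $\bz$ and a guess $R$ for $\|\bx-\bz\|$. The output is a list of unit vectors. If $\dim V<d$, return an orthonormal basis of $V$. Otherwise rescale so that $R^2=k$, and let
\[
W=\{i:|z_i|\ge\delta^2\},\qquad
\cK=\{\Sigma:\ 0\preceq\Sigma\preceq(k/d)P_V,\ \operatorname{tr}\Sigma=k\}.
\]
Put the normalized restriction $\bz_{W^c}$ on the list, unless it is zero. Let $\cP_0$ be the trivial partition of $W$ refined by $\bz$. For $j=0,\dots,\ell-1$, do the following.
\begin{enumerate}
\item Branch over all vectors $\bv\in(\eta\mathbb Z\cap[0,L^2])^W$ that are constant on the cells of $\cP_j$. These are guesses for the mean squared error in each cell.
\item Find a saddle point $(\Sigma,D)$ of the semidefinite program
\begin{equation}
\label{eqn:sdp}
\min_{\Sigma\in\cK}\ \max_{D\in[0,1]^W}\ \sum_{i\in W}D_i(v_i-\Sigma_{ii}).
\end{equation}
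\item Add to the list the top $d$ orthonormal eigenvectors of the weighted quadratic form $\sum_{i\in W}D_iu_i^2$, restricted to $\bu\in V$.
\item Refine $\cP_j$ by $D$ and by $(\Sigma_{ii})$ to obtain $\cP_{j+1}$. Add the normalized indicators of its cells to the list.
\end{enumerate}
The lists from all branches are merged. The numbers of cells, branches and listed vectors are bounded in terms of $\delta$ alone.

The program (\ref{eqn:sdp}) tries to reproduce the guessed variances by a Gaussian null vector that is spread over many directions. When this is impossible, the dual weights $D$ single out a few directions that are worth trying.

\medskip\noindent{\bf One iteration.} Let $\hbx$ be the current $k$-sparse estimate, with residual $r=\|\by-A\hbx\|$. If $r=0$, stop. Otherwise grow a tree of pairs $(\bz,R)$ from the root
\[
\bz=\hbx+A^T(\by-A\hbx),\qquad R=2r/\sigma .
\]
A node with $R>r/8$ has the children
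\begin{equation}
\label{eqn:children}
(\bz,R')\quad\text{and}\quad\big(\bz\pm\tfrac12cR\,P_V\bu,\ R'\big),\qquad R'=(1-c^2/8)R,
\end{equation}
where $\bu$ runs over the list returned for $(\bz,R)$. At each leaf, keep the $k$ entries of $\bz$ of largest modulus. The new estimate is the vector of smallest residual among these and $\hbx$. {\em Iterative spectral reweighting} (ISR) repeats this step, starting from $\hbx=0$.

\subsection{Convergence of iterative spectral reweighting}

The tree has bounded size, so each iteration solves a bounded number of semidefinite programs. We count bit operations. Real inputs may be read to any requested precision, and $\by$ is scaled to have norm of order one. In Section \ref{sec:conv} we prove our main result.

\begin{proposition}
\label{prop:main}
Fix $t\ge2$ and $\sigma>\sigma_*(t)$. There is a constant $C=C(t,\sigma)$ such that for every $k\ge1$, every $A$ satisfying (\ref{eqn:class}), every $k$-sparse $\bx$ and every $\be$, the estimate after $n$ iterations of ISR on $\by=A\bx+\be$ satisfies
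\[
\|\hbx-\bx\|\le C\big(2^{-n}\|\by\|+\|\be\|\big).
\]
The algorithm is deterministic, and runs in time polynomial in $M$, $N$ and $n$.
\end{proposition}

For noiseless rational data, polynomially many iterations give a set of $k$ indices that contains the support. A linear solve then returns $\bx$ exactly.

\section{Optimality of the threshold}
\label{sec:opt}

The converse uses the problem of finding a planted vector in a random subspace, also known as non-Gaussian component analysis. Let $J$ be a random label with finitely many values. For each value $j$, let $\mu_j$ be a law on $\rR$ with mean zero, variance one and bounded support. We require that it consist of at most one atom and a non-zero part with bounded density.

Fix an integer $C_0$, draw $\bp$ uniformly from the unit sphere in $\rR^n$, and observe $N=C_0n$ independent samples $(J_i,\boldsymbol\xi_i)$, where
\begin{equation}
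\label{eqn:ngca}
\boldsymbol\xi_i=U_i\,\bp+(I-\bp\bp^T)\bg_i,\qquad U_i\sim\mu_{J_i},\qquad \bg_i\sim\mathcal N(0,I).
\end{equation}

\begin{hypothesis}
\label{hyp}
For each fixed choice of these laws and of $C_0$, no randomized polynomial-time algorithm finds a vector within distance $1/2$ of $\bp$ with probability at least $1/2$ for all large $n$.
\end{hypothesis}

\begin{proposition}
\label{prop:hard}
Assume Hypothesis \ref{hyp}, and fix $t\ge2$ and $0<\sigma<\sigma_*(t)$. There is an $\varepsilon_0>0$ such that no randomized polynomial-time algorithm, given $A$, $k$ and $\by=A\bx$, achieves $\|\hbx-\bx\|\le\varepsilon_0\|\bx\|$ with probability at least $2/3$ for all $A$ satisfying (\ref{eqn:class}) and all $k$-sparse $\bx$. This holds even if $A$ is an orthogonal projection.
\end{proposition}

Hypothesis \ref{hyp} is an unproved average-case assumption. Versions with a single law are supported by statistical query and low-degree lower bounds, even with a superlinear number of samples \cite{dks,mw,dh}. The continuous part of $\mu_j$ excludes the lattice methods that handle discrete laws \cite{zswb,dk}. The standard low-degree calculation, as in \cite{mw,dh}, also applies to labelled samples:

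\begin{proposition}
\label{prop:lowdeg}
Fix the laws and $C_0$, and condition on the labels. Let $\rE_1$ refer to (\ref{eqn:ngca}), and $\rE_0$ to independent standard Gaussian $\boldsymbol\xi_i$. There is a $c_0>0$ such that $|\rE_1f-\rE_0f|\le o(1)\sqrt{\Var_0f}$ as $n\to\infty$, uniformly over polynomials $f$ in the samples of degree at most $c_0n$.
\end{proposition}

Both propositions are proved in Section \ref{sec:hard}.

\section{Comparison with basis pursuit}
\label{sec:compare}

We now estimate (\ref{eqn:star}). For comparison, the squared threshold of basis pursuit is at least $1/(4t-2)$, and is asymptotic to $0.25/t$.

\begin{proposition}
\label{prop:bounds}
For all $t\ge2$,
\[
\frac{0.138}{t+1}\le\sigma_*(t)^2\le\frac{0.15}{t-3/4}\le0.72\,\big(\sqrt t-\sqrt{t-1}\big)^2 .
\]
\end{proposition}
{\it Proof:} The last inequality holds because $0.6(4t-2)/(4t-3)\le0.72$. For $0\le\theta<1$ and $\varepsilon\ge0$, define $F(\theta,\varepsilon)=T_\theta(\sqrt\theta+\varepsilon G)$. Let $\phi$ be the normal density, and let $u$ satisfy $\rP(G>u)=\theta$. Discarding the event $G>u$ shows that $F\le F_1$, where
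\begin{equation}
\label{eqn:F1}
F_1(\theta,\varepsilon)=\theta(1-\theta)-2\varepsilon\sqrt\theta\,\phi(u)+\varepsilon^2\big(1-\theta-u\phi(u)\big).
\end{equation}
We also use that $T_\theta(z+\varepsilon G)$ is non-decreasing in $|z|$. This follows from (\ref{eqn:tail}), since $|z+\varepsilon G|$ increases stochastically with $|z|$.

{\it Upper bound.} Put $m=t-1$, and choose $(a,b)$ proportional to $(\sqrt m,\varepsilon)$. We give each type $j$ its own budget $t\rho_j$, where $\rho_j=\rP(X\neq0|J=j)$. Types with $w=0$ or $t\rho_j\ge1$ contribute nothing.

For any other type, scale to $w=1$ and put $\theta=m\rho_j/(1-\rho_j)<1$. Cauchy--Schwarz gives $Z^2\le\rho_j(1+Z^2)$, that is, $mZ^2\le\theta$. Discard the event $X\ne0$ and the best fraction $\theta$ of the event $X=0$. Since $1-\rho_j=m/(m+\theta)$, we obtain
\begin{equation}
\label{eqn:minmax}
\sigma_*(t)^2\le\sup_{0\le\theta<1}\frac{m\,F(\theta,\varepsilon)}{(m+\theta)(m+\varepsilon^2)}.
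\end{equation}

Take $\varepsilon=0.3$, and first let $\theta\le1/2$. Then
\[
u\ge(1/2-\theta)/\phi(0),\qquad \phi(u)\ge4\phi(0)\,\theta(1-\theta).
\]
The first inequality holds because $\phi\le\phi(0)$. In the second, the difference of the two sides vanishes at $\theta=0$ and has a double zero at $\theta=1/2$. Its second derivative $8\phi(0)-1/\phi(u)$ is increasing, and is positive at $1/2$. The difference is therefore concave and then convex, hence non-negative. Substituting in (\ref{eqn:F1}),
\[
F\le(1-\theta)\big(0.09+0.82\,\theta-0.957\,\theta^{3/2}+0.36\,\theta^2\big)\le(1-\theta)(0.128+0.283\,\theta).
\]
In the last step we bounded a concave function by its tangent at $\theta=1/4$.

For $\theta\ge1/2$, keep only the event $G\le0$, with weight $2(1-\theta)$. This gives
\[
F\le(1-\theta)\big(\theta-0.6\sqrt{2\theta/\pi}+0.09\big)\le(1-\theta)(\theta-0.24).
\]
Maximizing these quadratics shows that $F\le\min\{0.15,\ 0.129(1+\theta)\}$ for all $\theta$. As $m\ge1$, it follows that $F/(m+\theta)\le0.15/(m+0.16)$. Then (\ref{eqn:minmax}) is at most $0.15/(m+0.25)$, as claimed.

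{\it Lower bound.} We show that $F(1/4,\varepsilon)\ge0.138$ for all $\varepsilon$. For $\theta=1/4$ we have $u\approx0.6745$ and $F_1\approx0.1875-0.3178\,\varepsilon+0.5357\,\varepsilon^2$. Thus $F_1\ge0.140$ for all $\varepsilon$, and $F_1\ge0.162$ for $\varepsilon\ge0.5$. Put $\tau=1/2+u\varepsilon$ and $u'=u+1/\varepsilon$, and take $\lambda=\tau^2$ in (\ref{eqn:tail}). Using $\phi(u'+y)\le\phi(u')e^{-u'y}$, we get
\[
F_1-F\le\rE\big[(1/2+\varepsilon G)^2-\tau^2;\ G<-u'\big]
\le\phi(u')\left(\frac{2\tau\varepsilon}{u'^2}+\frac{2\varepsilon^2}{u'^3}\right).
\]
The right side increases with $\varepsilon$. It is below $0.002$ at $\varepsilon=0.5$, and below $0.022$ at $\varepsilon=0.72$. This proves the claim for $\varepsilon\le0.72$. For larger $\varepsilon$, use $F\ge\varepsilon^2T_{1/4}(G)$ and $T_{1/4}(G)\ge0.276$.

Now take a single type with $w=1$, and let $X$ be a Bernoulli variable with $\rho=1/(4t+1)$, scaled to unit variance. Then $Z=1/(2\sqrt t)$ and $t\rho=(1-\rho)/4$. Counting only the event $X=0$, the numerator in (\ref{eqn:star}) is at least
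\[
(1-\rho)\,T_{1/4}(aZ+bG)\ge(1-\rho)\max\left\{\frac{0.138\,a^2}{t},\ 0.276\,b^2\right\}
\ge\frac{0.138\,(1-\rho)}{t+1/2}.
\]
This is at least $0.138/(t+1)$. $\square$

\section{Convergence of ISR}
\label{sec:conv}

This section proves Proposition \ref{prop:main}. We assume that $V$ satisfies (\ref{eqn:spread}) with $\sigma>\sigma_*(t)$. Constants in $O(\cdot)$ depend only on $t$. We first choose $\delta$ small in terms of $t$ and $\sigma$. We then choose $c\le\delta^2$ so small that $c^2$ times $d$, and $c^2$ times the number of cells in any of the partitions, are at most $\delta^2$.

The first step transfers (\ref{eqn:spread}) to a scalar random variable. For vectors $\bh,\boldsymbol\gamma\in\rR^N$, we regard $a\bh+b\boldsymbol\gamma G$ as a function of $(i,G)$, with counting measure in $i$ and Gaussian measure in $G$.

\begin{proposition}
\label{prop:gauss}
Let $\Sigma\in\cK$ and $\gamma_i=\sqrt{\Sigma_{ii}}$. Suppose that $(1-c)\sqrt k\le\|\bh\|\le\sqrt k$ and $\dist(\bh,V)\le c\sqrt k$. Then, whenever $a^2+b^2=1$,
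\[
T_{tk}(a\bh+b\boldsymbol\gamma G)\ge\sigma^2k-O(\delta k).
\]
\end{proposition}
{\it Proof:} Let $\bg\sim\mathcal N(0,\Sigma)$, so that $\bg\in V$, and put $\bff=a\bh+b\bg$. Consider $\|\bff\|^2$ and the sums
\[
\Phi_\lambda=\sum_i\min(f_i^2,\lambda),\qquad\lambda\in\{0,\delta,2\delta,\dots,1\}.
\]
As a function of $\bg$, each has gradient of norm at most $2\|\bff\|$. By the Gaussian Poincar\'e inequality, each has variance at most $4\|\Sigma\|_2\,\rE\|\bff\|^2\le4\delta^4k^2$. Chebyshev's inequality and a union bound give an outcome in which all of them are within $\delta k$ of their means.

For this outcome $k-O(\delta k)\le\|\bff\|^2\le2k\le tk$. The supremum in (\ref{eqn:tail}) for $T_{tk}(\bff)$ may therefore be restricted to $\lambda\le1$. Rounding $\lambda$ up to the grid loses at most $t\delta k$. Hence
\[
T_s(\bff)\le T_{tk}(\bff)\le\max_\lambda\,(\rE\Phi_\lambda-tk\lambda)+O(\delta k)\le T_{tk}(a\bh+b\boldsymbol\gamma G)+O(\delta k).
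\]
On the other hand $\dist(\bff,V)\le c\sqrt k$, so (\ref{eqn:spread}) gives $T_s(\bff)^{1/2}\ge\sigma\|\bff\|-2c\sqrt k$. $\square$

\medskip
Next we show that the direction search always finds a useful vector.

\begin{proposition}
\label{prop:list}
Let $\bx$ be $k$-sparse and $\bh=\bx-\bz$. If $(1-c)R\le\|\bh\|\le R$ and $\dist(\bh,V)\le cR$, then the list for $(\bz,R)$ contains a vector $\bu$ with $|\langle\bu,\bh\rangle|\ge cR$.
\end{proposition}
{\it Proof:} Scale so that $R^2=k$, and suppose that
\begin{equation}
\label{eqn:nocorr}
|\langle\bu,\bh\rangle|<c\sqrt k\quad\text{for all $\bu$ on the list.}
\end{equation}
If $\dim V<d$, this gives $\|P_V\bh\|^2\le dc^2k\le\delta^2k$, contrary to the assumptions. So let $\dim V\ge d$. We will build a model whose value in (\ref{eqn:star}) is at least $\sigma^2-O(\delta)$.

{\it Small entries of $\bz$.} Let $S$ be the support of $\bx$. Outside $S$ we have $h_i=-z_i$, so
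\begin{equation}
\label{eqn:W}
|W|\le2\delta^{-4}k,\qquad \eta|W|\le2\delta^2k .
\end{equation}
Also $|\langle\bz_{W^c},\bx\rangle|\le\delta^2\sum_{i\in S}(|h_i|+\delta^2)\le2\delta^2k$. By (\ref{eqn:nocorr}),
\[
\|\bz_{W^c}\|^2=\langle\bz_{W^c},\bx-\bh\rangle\le2\delta^2k+c\sqrt k\,\|\bz_{W^c}\|,
\]
and therefore
\begin{equation}
\label{eqn:small}
\|\bz_{W^c}\|=O(\delta\sqrt k).
\end{equation}

{\it A round in which little is learned.} For $i\in W$, let $\tilde h_i=h_i$ if $|h_i|\le L$, and $\tilde h_i=0$ otherwise. Put $q_i=\tilde h_i^2$, so that $\|\bq\|_1\le k$ and $\|\bq\|^2\le L^2k$. Let $\Pi_j$ be the operator that averages over the cells of $\cP_j$. We follow the branch in which, in every round $j$, the guess $\bv$ is $\Pi_j\bq$ rounded down to multiples of $\eta$.

The increments $\Pi_{j+1}\bq-\Pi_j\bq$ are orthogonal. Hence one of them has squared norm at most $L^2k/\ell=\delta^8k$. Fix that round, with its $\bv$, $\Sigma$ and $D$, and write $\Pi=\Pi_{j+1}$. From now on, cells are those of $\cP_{j+1}$. By (\ref{eqn:W}) and Cauchy--Schwarz,
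\begin{equation}
\label{eqn:reg}
\|\bv-\Pi\bq\|_1=O(\delta^2k).
\end{equation}
Since $D$ varies by at most $\eta$ on each cell,
\begin{equation}
\label{eqn:Dcal}
\langle D,\bv-\bq\rangle=\langle D,\bv-\Pi\bq\rangle+\langle\Pi D-D,\bq\rangle=O(\delta^2k).
\end{equation}

{\it The Gaussian variances are large enough.} Let $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues in step 3. The maximum of $\sum_iD_i\Sigma'_{ii}$ over $\Sigma'\in\cK$ is $(k/d)(\lambda_1+\dots+\lambda_d)$. The saddle point property of $(\Sigma,D)$ thus gives
\[
\sum_{i\in W}(v_i-\Sigma_{ii})_+\le\langle D,\bv\rangle-k\lambda_d .
\]
Expand $P_V\bh$ in the eigenvectors. The first $d$ of them are on the list, so (\ref{eqn:nocorr}) implies
\[
\langle D,\bq\rangle\le\sum_{i\in W}D_ih_i^2\le\sum_{i\in W}D_i(P_V\bh)_i^2+2ck\le k\lambda_d+dc^2k+2ck .
\]
Combining these two bounds with (\ref{eqn:reg}) and (\ref{eqn:Dcal}), we get
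\begin{equation}
\label{eqn:var}
\sum_{i\in W}\big((\Pi\bq)_i-\Sigma_{ii}\big)_+=O(\delta^2k).
\end{equation}

{\it The cell means are small.} Call a cell {\em good} if the average of $h_i^2$ on it is at most $L$, and $\Sigma_{ii}\le L$ on it. By step 4, the second condition holds at all points of a cell or at none. Let $\Gamma$ be the union of the good cells. Markov's inequality gives $|W\setminus\Gamma|\le2\delta^2k$.

The normalized cell indicators are on the list, so $\|\Pi\bh_W\|^2\le\delta^2k$. Moreover $|h_i-\tilde h_i|\le h_i^2/L$. Hence $\Pi(\bh_W-\tilde\bh)$ has $\ell_1$-norm at most $\delta^2k$, and its entries on $\Gamma$ have modulus at most one. It follows that
\begin{equation}
\label{eqn:mean}
\|(\Pi\tilde\bh)_\Gamma\|\le2\delta\sqrt k .
\end{equation}

{\it The model.} We use the uniform distribution on $\{1,\dots,N\}$. The types are the good cells and the single points outside $\Gamma$. Put $\gamma_i=\sqrt{\Sigma_{ii}}$. Outside $\Gamma$, set $X_i=0$ and $w_i=\gamma_i$. On a good cell, let $\zeta$ be the value of $\bz$ at one of its points, and set
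\[
X_i=\begin{cases}0&\text{if }i\notin S\text{ and }|h_i|\le L,\\ \zeta+\tilde h_i&\text{otherwise.}\end{cases}
\]
In the first case $\tilde h_i=-z_i$ and $|z_i|\le L$, so $|z_i-\zeta|\le\eta$. Thus $|X_i-\zeta-\tilde h_i|\le\eta$ throughout the cell. Let $w$ on the cell be the larger of the standard deviation of $X$ and the minimum of $\gamma_i$. This defines a model.

The standard deviation of $X$ on a good cell is at most $\sqrt{(\Pi\bq)_i}+\eta$, and $\gamma_i$ varies there by at most $\sqrt\eta$. Using $(\sqrt\alpha-\sqrt\beta)_+^2\le(\alpha-\beta)_+$ together with (\ref{eqn:W}) and (\ref{eqn:var}), we obtain
\begin{equation}
\label{eqn:w}
\|w-\boldsymbol\gamma\|=O(\delta\sqrt k),\qquad \|w\|^2=k+O(\delta k).
\end{equation}

Let $Y=X-Z$. It vanishes outside $\Gamma$. On $\Gamma$ it is within distance $\eta\sqrt{|W|}$ of $\tilde\bh-\Pi\tilde\bh$. Define the exceptional set
\[
\Lambda=(S\setminus\Gamma)\cup(W\setminus\Gamma)\cup\{i:|h_i|>L\}.
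\]
A point outside $\Lambda$ either lies in $\Gamma$ and has $h_i=\tilde h_i$, or lies outside $W\cup S$ and has $h_i=-z_i$. So (\ref{eqn:small}) and (\ref{eqn:mean}) give
\begin{equation}
\label{eqn:Y}
\|(\bh-Y)_{\Lambda^c}\|=O(\delta\sqrt k).
\end{equation}
The number $K$ of non-zero $X_i$ is at most $|S\cap\Gamma|+\delta^4k$, and $|\Lambda|\le|S\setminus\Gamma|+3\delta^2k$. Therefore
\begin{equation}
\label{eqn:budget}
tK+|\Lambda|\le tk+O(\delta^2k).
\end{equation}

{\it Conclusion.} By the definition (\ref{eqn:star}), there are $a,b$ with $a^2+b^2=1$ and
\[
T_{tK}(aY+b\,wG)\le\sigma_*(t)^2\|w\|^2 .
\]
Apply (\ref{eqn:T1}) with (\ref{eqn:w}) and (\ref{eqn:Y}), and then (\ref{eqn:T2}) with (\ref{eqn:budget}). The result is
\[
T_{tk}(a\bh+b\boldsymbol\gamma G)\le\sigma_*(t)^2k+O(\delta k).
\]
Proposition \ref{prop:gauss} now gives $\sigma^2\le\sigma_*(t)^2+O(\delta)$, which is false for small $\delta$. $\square$

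\medskip\noindent{\it Proof of Proposition \ref{prop:main}:} We first reduce to a projection. Choose $\kappa>0$ with $\sigma^2-\kappa^2>\sigma_*(t)^2$. Choose a cut in $[\kappa/2,\kappa]$ at distance at least $\kappa/(4N+4)$ from all singular values of $A$. Let $V$ be spanned by the right singular vectors below the cut, including the kernel, and let $P=I-P_V$.

Then $A^TA\preceq P+\kappa^2I$, so $\sigma_s(P)^2\ge\sigma^2-\kappa^2$. Applying the pseudo-inverse of $AP$ to $\by$ gives $P\bx+\be'\in V^\perp$, with $\|\be'\|\le2\|\be\|/\kappa$. After renaming, we may assume that $A=P$, $\by\in V^\perp$, and (\ref{eqn:spread}) holds with $\sigma>\sigma_*(t)$.

Since $s\ge2k$, every $k$-sparse $\hbx$ with residual $r$ satisfies
\begin{equation}
\label{eqn:res}
\|\bx-\hbx\|\le(r+\|\be\|)/\sigma .
\end{equation}
We claim that an iteration halves the residual whenever $r\ge16\|\be\|/c$. At the root, $\bx-\bz=P_V(\bx-\hbx)-\be$, so $\|\bx-\bz\|\le2r/\sigma=R$. All moves in (\ref{eqn:children}) lie in $V$. Hence $\dist(\bx-\bz,V)=\|\be\|\le cR/2$ at every internal node.

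Suppose that $\bh=\bx-\bz$ has $\|\bh\|\le R$ at such a node. If $\|\bh\|\le(1-c)R$, then the child $(\bz,R')$ inherits this property. Otherwise Proposition \ref{prop:list} supplies a listed $\bu$ with $|\langle P_V\bu,\bh\rangle|\ge cR/2$. For the right sign,
\[
\big\|\bh\mp\tfrac12cR\,P_V\bu\big\|^2\le(1-c^2/4)R^2\le R'^2 .
\]
By induction, some leaf has $\|\bx-\bz\|\le r/8$. Keeping its $k$ largest entries at most doubles the error. The resulting residual is at most $r/4+\|\be\|\le r/2$, which proves the claim.

The residual never increases, so after $n$ iterations it is at most $\max\{2^{-n}\|\by\|,16\|\be\|/c\}$. The error bound follows from (\ref{eqn:res}).

Each iteration uses a bounded number of semidefinite programs and eigendecompositions of size $N$. The proof of Proposition \ref{prop:list} is unchanged if (\ref{eqn:sdp}) is solved to duality gap $\delta^2k$, and the eigenvectors are those of a form within $\delta^2$ of the stated one. The remaining linear algebra needs $O(n+\log(MN))$ bits of accuracy, because the cut is separated from the singular values. The running time is therefore polynomial. $\square$

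\section{Hardness below the threshold}
\label{sec:hard}

{\it Proof of Proposition \ref{prop:hard}:} Take a model whose value in (\ref{eqn:star}) exceeds $\sigma^2$, scaled so that $\rE w^2=1$. It has $\rho>0$, since otherwise $b=0$ would give the value zero.

{\it Smoothing the model.} Let $\alpha>0$ be small. On types with $w=0$, put $X'=X$. On a type with $w>0$, define $X'$ as follows.
\begin{itemize}
\item With probability $1-\alpha$, take $X$, and add independent noise uniform on $[-\sqrt\alpha\,w,\sqrt\alpha\,w]$ if $X\ne0$.
\item With probability $\alpha$, take a uniform point of an interval centered at $Z$.
\end{itemize}
The conditional mean of $X'$ is $Z$. The first case contributes at most $(1-\alpha)(1+\alpha/3)w^2<w^2$ to the conditional variance. We can therefore choose the interval so that this variance equals $w^2$. The law $\mu_j$ of $(X'-Z)/w$ given $J=j$ is then admissible in Hypothesis \ref{hyp}. For types with $w=0$ we take any admissible law.

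We have $\rP(X'\ne0)\le\rho+\alpha$. Outside an event of probability $\alpha$, the variables $X'$ and $X$ differ by at most $\sqrt\alpha$ in $L^2$. Put $m=t(\rho+3\alpha)$. By (\ref{eqn:T1}) and (\ref{eqn:T2}), for small $\alpha$ there is a $\sigma'>\sigma$ such that
\begin{equation}
\label{eqn:smooth}
T_m\big(a(X'-Z)+b\,wG\big)\ge\sigma'^2\quad\text{whenever }a^2+b^2=1 .
\end{equation}

{\it The instance.} Given the samples (\ref{eqn:ngca}), let $B$ be the $N\times n$ matrix with rows $w(J_i)\boldsymbol\xi_i^T$, and let $z_i=Z(J_i)$. Define
\[
V=\operatorname{range}B,\qquad A=I-P_V,\qquad \by=A\bz,\qquad k=\lceil(\rho+2\alpha)N\rceil .
\]
The vector $\bx=\bz+B\bp$ satisfies $A\bx=\by$, and its entries are independent copies of $X'$. With probability $1-o(1)$ it is $k$-sparse and has $\|\bx\|^2\le2N\,\rE X'^2$. Also $s\le mN$ for large $N$.

{\it The instance satisfies (\ref{eqn:class}).} Condition on $\bp$, and fix a small $\varepsilon>0$. The rows of $B$ are independent and isotropic, with sub-Gaussian norm bounded independently of $n$. For such a matrix all singular values are $\sqrt N+O(\sqrt n)$ with probability $1-o(1)$, where the constant depends only on the sub-Gaussian norm \cite[Theorem 5.39]{vershynin}. For large $C_0$ they therefore lie between $(1-\varepsilon)\sqrt N$ and $(1+\varepsilon)\sqrt N$.

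For a fixed unit vector $\bu\in\rR^n$, the entries of $B\bu$ are independent copies of the variable in (\ref{eqn:smooth}), with $a=\langle\bu,\bp\rangle$. This variable has second moment one, so the supremum in (\ref{eqn:tail}) is attained at some $\lambda\le1/m$. By Hoeffding's inequality,
\[
T_s(B\bu)\ge\sum_i\min\big((B\bu)_i^2,\lambda\big)-s\lambda\ge(\sigma'^2-\varepsilon)N,
\]
except with probability $\exp(-2\varepsilon^2m^2N)$.

For large $C_0$, a union bound extends this to an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^n$ points. Since $T_s^{1/2}$ is $1$-Lipschitz, all unit vectors $\bu$ then satisfy
\[
T_s(B\bu)^{1/2}\ge\big(\sqrt{\sigma'^2-\varepsilon}-\varepsilon(1+\varepsilon)\big)\sqrt N\ge\sigma\|B\bu\|,
\]
provided that $\varepsilon$ was chosen small enough. This is (\ref{eqn:spread}), so $A$ satisfies (\ref{eqn:class}) with probability $1-o(1)$.

{\it Finding $\bp$.} Because $B$ is well conditioned, the instance can be computed to any requested precision in polynomial time. Suppose that an algorithm returns $\hbx$ with $\|\hbx-\bx\|\le\varepsilon_0\|\bx\|$. Then
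\[
\|B^+(\hbx-\bz)-\bp\|\le\frac{\varepsilon_0\sqrt{2\,\rE X'^2}}{1-\varepsilon}\le\frac12
\]
for a small constant $\varepsilon_0$. This happens with probability at least $2/3-o(1)$, contradicting Hypothesis \ref{hyp}. $\square$

\medskip\noindent{\it Proof of Proposition \ref{prop:lowdeg}:} Let $H_j$ be the orthonormal Hermite polynomials, and put $\beta_{ij}=\rE H_j(U_i)$. Then $\beta_{i0}=1$ and $\beta_{i1}=\beta_{i2}=0$. Cram\'er's inequality $|H_j(x)|\le1.09\,e^{x^2/4}$ and bounded support give $\beta_{ij}^2\le C_1$ for a constant $C_1\ge1$.

Given $\bp$, the expectation of a polynomial is its Gaussian inner product with the formal series $\prod_i\sum_j\beta_{ij}H_j(\langle\boldsymbol\xi_i,\bp\rangle)$. After averaging over $\bp$, the part of Hermite degree $l$ has squared norm $a_l\,\rE\langle\bp,\bp'\rangle^l$. Here $\bp'$ is an independent copy of $\bp$, and $a_l$ is the coefficient of $x^l$ in $\prod_i\sum_j\beta_{ij}^2x^j$.

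For $0<x\le1/2$ we have $a_l\le x^{-l}\exp(2NC_1x^3)$. Also $\rE\langle\bp,\bp'\rangle^l\le(l/n)^{l/2}$. For $l\le n/8$, the choice $x=(l/(NC_1))^{1/3}$ bounds the squared norm by
\[
\big(e^2(C_0C_1)^{1/3}(l/n)^{1/6}\big)^l .
\]
For small $c_0$, the sum of these terms over $1\le l\le c_0n$ tends to zero by dominated convergence. The claim follows by Cauchy--Schwarz. $\square$

\end{document}
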